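# Betting is suboptimal for active risk control under an anytime label budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Karampatziakis and Mineiro (2024) calibrate risk controlling prediction sets by betting on an actively labeled stream. Their risk guarantee holds at all times, but their label budget holds only in expectation. We determine the cost, in expected log-wealth, of enforcing the budget at all times too. We consider binary losses, informative covariates, and budgets at which the optimal labeling probabilities stay below one.

If unused budget carries over, the least regret that a test supermartingale can maintain is $C^*t^{1/3}$, even when the data distribution is known. We identify $C^*$ exactly in terms of the first zero of the Airy function. If at most $K$ labels carry over, every test supermartingale has linear regret, and we find the sharp $K^{-2}$ asymptotics of the slope. With a single annotator, betting can lose a factor approaching two in growth rate, and two is the worst case.

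The testing problem itself does not force these losses. We construct an explicit e-process, which is not a supermartingale, that has bounded regret and needs only a bounded carry-over.

## 1 Introduction

A prediction set built on a black-box model must be calibrated on labeled data before its risk can be trusted, and labels are expensive. Bates et al. (2021) showed how to calibrate on a fixed sample. Xu et al. (2024) extended this to a stream in which the learner sees each covariate and decides whether to buy its label. They bet against each candidate threshold and certify it once the wealth is large. Their measure of efficiency is the growth of expected log-wealth, subject to labeling a fraction $B$ of the stream on average.

This framework makes two promises of different strength. The risk is controlled at all times, whereas spending is controlled only in the mean. Let $N_t$ count the labels bought in the first $t$ rounds. Under a fixed policy of rate $B\in(0,1)$, the process $N_t-Bt$ is a centered random walk, so it eventually exceeds any overdraft limit. We study the *anytime budget*

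$$N_t\le Bt\qquad\text{and}\qquad N_t-N_s\le B(t-s)+K\qquad\text{for all }0\le s\le t,\tag{1}$$

where $K\in[1-B,\infty]$ limits how much unused budget can be saved. It covers three common situations.

- *Funds released over time.* Money arrives at a steady rate and can be saved but not borrowed. This is $K=\infty$.
- *A rate-limited labeling service.* The service allows only bursts of bounded size. This is finite $K$.
- *A single annotator.* Each label takes $d$ rounds of work and items cannot wait. This is $B=1/d$ and $K=1-B$.

**Example: miscoverage.** Let $C(x,\beta)$ be prediction sets that grow with $\beta\in[0,1]$. The loss is $R=\mathbf 1\{Y\notin C(X,\beta)\}$ and the risk is $\rho(\beta)=\mathbb E R$. We wish to certify that $\rho(\beta)$ is below a level $\theta\in(0,1)$. Unless stated otherwise, we fix $\beta$, drop it from the notation, and assume the following about the law $P$ of $(X,Y)$.

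**Assumption 1.** The loss is binary, and at every $x$ some label has loss one. The function $p(x)=P(R=1\mid X=x)$ satisfies $\sup_x p(x)<1$ and $\rho=\mathbb E p(X)<\theta$. Moreover, $p(X)$ is not almost surely constant.

**Our contributions.** We measure regret against the best expected log-wealth attainable when the budget holds only in expectation. Section 2 computes this benchmark and shows that a bet of the form used by Xu et al. attains it.

1. *Sharp lower bounds for betting.* Section 3 finds the least regret of a test supermartingale under (1). It is of order $t^{1/3}$ when $K=\infty$ and of order $t/K^2$ when $K$ is large and finite, with exact constants in both cases. The worst-case loss of growth rate is a factor of two. The bounds cover every labeling policy, predictor and betting strategy, including those designed with knowledge of $P$.

2. *An e-process that avoids these bounds.* Section 4 constructs an e-process with regret $O(1)$ whenever $K$ exceeds an explicit constant. For such finite $K$, it certifies a safe threshold a constant factor sooner than any test supermartingale as the error level tends to zero.

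**Related work.** The closest result on optimal labeling is by Zhou et al. (2026). They give matching first-order bounds on the time to a sequential decision, for a null defined by conditional means. The closest result on hard constraints is by Liu (2026), who finds regret of order $T^{1/3}$ under a hard coverage constraint in online conformal prediction. To our knowledge, the cost of (1) and the resulting gap between supermartingales and e-processes have not been determined before. Section 6 discusses other work and the origins of our techniques.

## 2 Betting under a label budget

The pairs $(X_t,Y_t)$ are i.i.d. The null $H_0$ consists of all laws $Q$ with $\mathbb E_QR\ge\theta$. Expectations without a subscript are under $P$.

Let $L_t$ indicate that $Y_t$ is bought. The $\sigma$-field $\mathcal F_t$ is generated by an independent seed and by the covariates, indicators and purchased labels up to time $t$. A *labeling policy* is a predictable sequence of functions $q_t:\mathcal X\to[0,1]$, and $L_t$ is drawn as $\mathrm{Bern}(q_t(X_t))$. The policy *respects the budget* if (1) holds almost surely under every data distribution. We write

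$$b_t=\int q_t\,dP_X,\qquad S_t=Bt-N_t,\qquad v=B(1-B).$$

Thus $b_t$ is the current labeling rate and $S_t$ is the reserve of unspent budget.

**Definition 1.** A *test supermartingale* is a nonnegative adapted process with initial value one that is a supermartingale under every $Q\in H_0$. An *e-process* is a nonnegative adapted process that, for each $Q\in H_0$, is $Q$-almost surely dominated by a $Q$-supermartingale with initial value one. The dominating process may depend on $Q$.

By Ville's inequality, an e-process ever reaches $1/\alpha$ with probability at most $\alpha$ under the null. Xu et al. use only this property to turn e-processes indexed by $\beta$ into anytime-valid risk control. Their e-processes are test supermartingales, namely products of factors

$$e_t=1+\lambda\Big(\theta-\hat r(X_t)-\frac{L_t}{q(X_t)}\big(R_t-\hat r(X_t)\big)\Big),\tag{2}$$

where the policy $q>0$, the predictor $\hat r\in[0,1]$ and the stake $\lambda\ge0$ are chosen predictably. We call $(q,\hat r,\lambda)$ a *bet* if (2) is nonnegative for all outcomes. This includes the range of stakes that they allow. The *growth rate* of a bet is $\mathbb E\log e_t$. A bettor may also abstain, using the factor one.

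Suppose $Q\in H_0$ and $P\ll Q$. Given the past, the relative entropy of the observation in round $t$ is

$$I_t(Q)=\mathrm{KL}(P_X\|Q_X)+\int q_t(x)\,\mathrm{KL}(P_{Y|x}\|Q_{Y|x})\,dP_X(x).$$

Jensen's inequality gives $\mathbb E_P\log Z\le \mathrm{KL}(P\|Q)$ whenever $Z\ge0$ and $\mathbb E_QZ\le1$. Hence, for an e-process $E$ and a positive test supermartingale $M$,

$$\mathbb E\log E_t\le\sum_{i\le t}\mathbb E I_i(Q),\qquad \mathbb E\Big[\log\frac{M_t}{M_{t-1}}\,\Big|\,\mathcal F_{t-1}\Big]\le I_t(Q).\tag{3}$$

In the first inequality, one $Q$ must serve for all rounds. In the second, we can choose $Q$ afresh in each round. This difference is the source of our separation.

### 2.1 The optimal growth rate when the budget holds in expectation

Let $\mathrm{kl}$ denote the binary relative entropy. For $\nu>0$, let $m(x)\in(p(x),1)$ solve $\mathrm{kl}(p(x),m(x))=\nu$. For $\lambda>0$, define the functions

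$$A=1+\lambda(\theta-m),\qquad w=\frac{m(1-m)}{m-p},\qquad q^*=\frac{\lambda w}{A}.$$

**Definition 2.** A budget $B$ is *regular* if some $\nu,\lambda>0$ satisfy $\inf A>0$, $\mathbb E[1/A]=1$, $\mathbb Eq^*=B$ and $\sup q^*<1$.

**Proposition 1.** The regular budgets form an open set that contains an interval $(0,B_0)$. For regular $B$, put $\Gamma(B)=\mathbb E\log A+\nu B$. Then:

(a) The triple $(q^*,m,\lambda)$ is a bet with growth rate $\Gamma(B)>0$, and $\inf q^*>0$.

(b) There is $Q_B\in H_0$ with $P\ll Q_B$ such that $I_t(Q_B)=\Gamma(B)+\nu(b_t-B)$ for every policy. Consequently, if $\mathbb EN_t\le Bt$, every e-process has $\mathbb E\log E_t\le t\Gamma(B)$.

(c) The function $\Gamma$ is smooth, with $\Gamma'(B)=\nu$ and $\Gamma''(B)=-\kappa<0$, where

$$\frac1\kappa=\mathbb E\Big[q^*\Big(1-q^*+\frac{p(1-p)}{(m-p)^2}\Big)\Big]+\frac{\big(\mathbb E[w/A^2]\big)^2}{\mathbb E[(\theta-m)^2/A^2]}.\tag{4}$$

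The proof is in Section 5.1. Xu et al. optimize a quadratic lower bound on the growth rate. Proposition 1 optimizes the growth rate itself, and it shows that factors of the form (2) lose nothing under their budget.

From now on $B$ is regular, and the *regret* of a process $E$ is

$$\mathrm{Reg}_t=t\,\Gamma(B)-\mathbb E\log E_t .$$

## 3 Lower bounds for betting

To respect (1), a policy must label less when its reserve is low. Since $\Gamma$ is strictly concave, a supermartingale pays for every such change of rate. It also pays for the labels held in reserve.

**Lemma 2.** There is a convex function $D:[0,1]\to[0,\infty)$, with $D(b)=\frac\kappa2(b-B)^2+o((b-B)^2)$ as $b\to B$, such that the following holds. For every policy, test supermartingale $M$ and bounded stopping time $\tau$,

$$\Gamma(B)\,\mathbb E\tau-\mathbb E\log M_\tau\ \ge\ \mathbb E\Big[\sum_{i\le\tau}D(b_i)+\nu S_\tau\Big].\tag{5}$$

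*Proof.* Fix a compact interval $\mathcal N$ of regular budgets with $B$ in its interior. Define

$$\bar\Gamma(b)=\min_{B'\in\mathcal N}\{\Gamma(B')+\Gamma'(B')(b-B')\},\qquad D(b)=\Gamma(B)+\nu(b-B)-\bar\Gamma(b).$$

The function $\bar\Gamma$ is concave. By Proposition 1(c), it equals $\Gamma$ on $\mathcal N$. So $D$ has the stated properties.

We may assume that $M$ is bounded away from zero, by replacing it with $(1-\zeta)M+\zeta$ and letting $\zeta\downarrow0$ at the end. Apply the second inequality of (3) to $Q_{B'}$, for a countable dense set of $B'\in\mathcal N$. This bounds the conditional mean of $\log(M_i/M_{i-1})$ by $\bar\Gamma(b_i)$. Now sum over $i\le\tau$ and use $\mathbb E\sum_{i\le\tau}(B-b_i)=\mathbb ES_\tau$. ∎

Keeping the reserve on a scale $\ell$ requires changes of rate of order $1/\ell$. The right side of (5) is then of order $t/\ell^2+\ell$. The next two theorems make this balance exact. Let $-a=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

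**Theorem 3 (unlimited carry-over).** Let $K=\infty$. Then

$$\inf\ \limsup_{t\to\infty}\frac{\mathrm{Reg}_t}{t^{1/3}}\ =\ C^*:=a\Big(\frac32\,\kappa\,\nu^2B^2(1-B)^2\Big)^{1/3}.$$

The infimum is over all policies that respect the budget and all test supermartingales. It is unchanged if we allow only products of factors (2).

**Theorem 4 (limited carry-over).** For finite $K$, let $\delta(K)$ be the infimum of $\liminf_t\mathrm{Reg}_t/t$ over all policies that respect the budget and all test supermartingales. Then $\delta(K)>0$ for every $K$, and

$$\delta(K)\sim\frac{\pi^2\kappa\,B^2(1-B)^2}{2K^2}\qquad\text{as }K\to\infty .$$

For small $K$, the loss can be a large part of the growth rate.

**Theorem 5 (a sharp factor of two).**

(a) For every $K\ge1-B$, there are a policy that respects the budget and a product $M$ of factors (2) with $\mathbb E\log M_t\ge t\Gamma(B)/2-O(1)$.

(b) Fix $\theta\in(0,1)$, an integer $d\ge2$ and $\eta>0$. Let $B=1/d$ and $K=1-B$. There are a number $h>0$ and a law $P$, satisfying Assumption 1 and with $B$ regular, such that the following holds under the budget. Every test supermartingale has $\mathbb E\log M_t\le ht$, while some policy and e-process achieve

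$$\mathbb E\log E_t\ge\Big(2-\frac2{2d-1}-\eta\Big)ht-O(1).$$

At $B=1/3$, the factor in (b) already approaches $8/5$. Sections 5.2 to 5.5 prove these three theorems.

**Remark 1.** These lower bounds also hold for every e-process that remains valid when the conditional law of $(X_t,Y_t)$ may move within $H_0$ as a function of the past. In round $i$, let the null process use the law that our proof uses to bound that round. The chain rule for relative entropy then gives the same bound on expected log-wealth. So the theorems also give the exact price of robustness to drift under an anytime budget.

## 4 An e-process with bounded regret

A supermartingale weights each label by the probability in force when it was bought. We instead weight by a fixed nominal policy $q$, whichever policy was actually used. One penalty then corrects for the mismatch over the whole run. Proposition 6 and the general part of Theorem 7 hold for any loss in $[0,1]$ and do not need Assumption 1.

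**Proposition 6.** Let $(q,\hat r,\lambda)$ be a bet. Suppose that $q=\sum_ju_jq^{(j)}$ is a finite mixture of policies $q^{(j)}:\mathcal X\to[0,1]$, with positive weights $u_j$ that sum to one. In round $t$, choose a *mode* $J_t$ by any predictable rule, and label with probability $q^{(J_t)}(X_t)$. Let $n_j(t)$ count the uses of mode $j$, and put $\hat u_t=(n_j(t)/t)_j$. Compute $e_i$ from (2) with the nominal $q$. Then

$$E_t=\exp\{-t\,\mathrm{KL}(\hat u_t\|u)\}\prod_{i\le t}e_i\tag{6}$$

is an e-process for $H_0$.

*Proof.* Fix $Q\in H_0$. Let $\gamma_j\ge0$ be the mean of the factor (2) under $Q$ in mode $j$. This mean is affine in the policy used, so

$$\sum_ju_j\gamma_j=1+\lambda(\theta-\mathbb E_QR)\le1 .$$

With the convention $0/0=1$, the process $M^Q_t=\prod_{i\le t}e_i/\gamma_{J_i}$ is a nonnegative $Q$-martingale. Almost surely, $\prod_{i\le t}e_i=M_t^Q\prod_j\gamma_j^{n_j(t)}$. Jensen's inequality, applied over the modes used so far, gives

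$$\sum_j\hat u_{t,j}\log\frac{u_j\gamma_j}{\hat u_{t,j}}\le\log\sum_ju_j\gamma_j\le0 .$$

Hence $\prod_j\gamma_j^{n_j(t)}\le\exp\{t\,\mathrm{KL}(\hat u_t\|u)\}$, and so $E_t\le M^Q_t$. ∎

The penalty depends on how often each mode is used, and not on when. We can therefore time the modes so as to control the reserve.

Suppose that $\varepsilon\le q\le1-\varepsilon$ for some $\varepsilon>0$, and that $\mathbb Eq(X)=B$. We use three modes:

$$q^{(0)}\equiv0,\qquad q^{(1)}\equiv1,\qquad q^{(2)}=\frac{q-\varepsilon B}{1-\varepsilon},\qquad u=\big(\varepsilon(1-B),\ \varepsilon B,\ 1-\varepsilon\big).$$

Their mixture is $q$. The policy $q^{(2)}$ takes values in $[0,1]$ and has rate $B$. Set $K_0=2+2/\varepsilon$ and $W_t=n_0(t)+n_1(t)-\varepsilon t$.

**Mode rule.** If $1\le S_{t-1}\le K_0-1$ and $W_{t-1}\ge0$, use mode 2. Otherwise use mode 1 if $S_{t-1}>K_0/2$, and mode 0 if not.

**Theorem 7.** The mode rule keeps $0\le S_t\le K_0$ for every data sequence, so it respects the budget for every $K\in[K_0,\infty]$. If the bet has a finite growth rate $G$, then (6) satisfies

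$$\sup_t\big|\mathbb E\log E_t-tG\big|<\infty .$$

In particular, the bet of Proposition 1 gives $\mathrm{Reg}_t=O(1)$.

The proof is in Section 5.6. The mode rule and the penalty do not involve $\hat r$ or $\lambda$. One stream of labels therefore serves all thresholds $\beta$, each with its own predictor and stake. The resulting processes $E_t(\beta)$ can be used directly in the threshold rule of Xu et al.

**Corollary 8.** Take the bet of Proposition 1, and let $K_0\le K<\infty$. Let $\tau_\alpha$ be the first time that a process reaches $1/\alpha$. There are constants $\delta\in(0,\Gamma(B))$ and $C$ such that every test supermartingale, under every policy that respects the budget, has

$$\mathbb E\tau_\alpha\ge\frac{\log(1/\alpha)-C}{\Gamma(B)-\delta}.$$

The e-process (6) has $\mathbb E\tau_\alpha\le(1+o(1))\log(1/\alpha)/\Gamma(B)$ as $\alpha\to0$.

## 5 Omitted proofs

### 5.1 Proof of Proposition 1

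The solution $m$ is continuous in $(p,\nu)$ and strictly increasing in each argument. Since $\sup p<1$, the functions $m-p$ and $1-m$ are bounded away from zero, uniformly in $x$ and locally uniformly in $\nu>0$. Implicit differentiation gives

$$\partial_\nu m=w,\qquad\partial_\nu w=-w\Big(1+\frac{p(1-p)}{(m-p)^2}\Big).$$

All derivatives in $\nu$ are therefore locally bounded, uniformly in $x$, and we may differentiate under expectations. The same bounds show that $\inf q^*>0$.

*Parts (a) and (b).* Define $Q_B$ as follows. Its covariate law has density $1/A$ with respect to $P_X$, and $Q_B(R=1\mid x)=m(x)$. Given $(X,R)$, the label has the same law as under $P$. Where $p(x)=0$, use any label of loss one for the case $R=1$.

The condition $\mathbb E[1/A]=1$ is equivalent to $\mathbb E[(\theta-m)/A]=0$. Hence $Q_B$ has risk $\theta$ and belongs to $H_0$. Also $I_t(Q_B)=\mathbb E\log A+\nu b_t$, which with (3) proves (b).

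For the triple $(q^*,m,\lambda)$, the factor (2) equals $A\{1-L(R-m)/w\}$. Its values are

- $A$ when $L=0$,
- $Ap/m$ when $L=1$ and $R=1$,
- $A(1-p)/(1-m)$ when $L=1$ and $R=0$.

This is the likelihood ratio of the observation under $P$ against $Q_B$. It is nonnegative, and its expected logarithm is $\Gamma(B)\ge\nu B>0$. This proves (a). Parts (a) and (b) also show that $\Gamma(B)$ does not depend on the choice of $(\nu,\lambda)$.

*Part (c) and openness.* Let $\Phi(\nu,\lambda)=\mathbb E\log A$. Then $\Phi_\lambda=\mathbb E[(\theta-m)/A]$ and $\Phi_\nu=-\mathbb Eq^*$. The second derivatives are

$$\Phi_{\lambda\lambda}=-\mathbb E\frac{(\theta-m)^2}{A^2},\qquad \Phi_{\nu\lambda}=-\mathbb E\frac w{A^2},\qquad \Phi_{\nu\nu}=\mathbb E\Big[q^*\Big(1-q^*+\frac{p(1-p)}{(m-p)^2}\Big)\Big].$$

Since $m(X)$ is not constant, $\Phi_{\lambda\lambda}<0$. Near a regular point, the equation $\Phi_\lambda=0$ therefore defines a smooth function $\lambda(\nu)$. Put $\Psi(\nu)=\Phi(\nu,\lambda(\nu))$. Then $\Psi'=-\mathbb Eq^*$, and $\Psi''=\Phi_{\nu\nu}-\Phi_{\nu\lambda}^2/\Phi_{\lambda\lambda}$ is the right side of (4). It is positive because $q^*<1$.

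Thus $\nu\mapsto-\Psi'(\nu)$ is a local diffeomorphism, and nearby budgets are regular. Differentiating $\Gamma(B)=\Psi(\nu)+\nu B$ along $B=-\Psi'(\nu)$ gives $\Gamma'=\nu$ and $\Gamma''=-1/\Psi''$.

*Small budgets.* As $\nu$ increases, $\mathbb Em$ rises continuously from $\rho$ to $1$. Choose $\nu_0$ with $\mathbb Em=\theta$. At $(\nu_0,0)$ we have $\Phi_\lambda=0$, $\Phi_{\lambda\lambda}<0$ and $\Phi_{\nu\lambda}<0$. So $\lambda(\nu)$ is defined and positive just below $\nu_0$, and it tends to zero as $\nu\uparrow\nu_0$. Along this curve, $\mathbb Eq^*$ is positive and continuous, while $A\to1$ and $q^*\to0$ uniformly. All sufficiently small budgets are therefore regular. ∎

### 5.2 Two lemmas on controlling the reserve

The first lemma bounds the cost of steering from below.

**Lemma 9.** Let $F:\mathbb R\to\mathbb R$ be bounded, with three bounded derivatives. Put $V(s)=\kappa vF(s/\ell)$, and let $L\sim\mathrm{Bern}(b)$. As $\ell\to\infty$, uniformly in $s\in\mathbb R$ and $b\in[0,1]$,

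$$D(b)+\mathbb EV(s+B-L)-V(s)\ \ge\ \frac{\kappa v^2}{2\ell^2}\Big\{\big(F''-F'^2\big)(s/\ell)-o(1)\Big\}.$$

*Proof.* Put $y=b-B$. Then $\mathbb E(B-L)=-y$ and $\mathbb E(B-L)^2=v+(1-2B)y$. By Taylor's theorem, the left side equals

$$D(b)-\frac{\kappa vyF'}{\ell}+\frac{\kappa v^2F''}{2\ell^2}+O\big(|y|\ell^{-2}+\ell^{-3}\big),$$

with derivatives evaluated at $s/\ell$. Convexity and the local expansion of $D$ give $D(b)\ge c_0y^2$ on $[0,1]$ for some $c_0>0$. The claim therefore holds when $|y|\ge C_1/\ell$, for a large enough constant $C_1$. When $|y|<C_1/\ell$, we have $D(b)=\kappa y^2/2+o(\ell^{-2})$. Completing the square in $y$ finishes the proof. ∎

We will take $F=-\log\psi$, for which $F''-F'^2=-\psi''/\psi$.

For the matching strategies, we implement a desired rate $b$ as follows. If $b\in\mathcal N$, use the optimal bet for budget $b$. Otherwise label with constant probability $b$ and abstain. The resulting product of factors satisfies

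$$\mathrm{Reg}_t=\sum_{i\le t}\mathbb ED^+(b_i)+\nu\,\mathbb ES_t,\tag{7}$$

where $D^+=D$ on $\mathcal N$ and $D^+(b)=\Gamma(B)+\nu(b-B)$ elsewhere. In particular, $D^+(b)\le C(b-B)^2$ on $[0,1]$.

The second lemma chooses the rates by prescribing the law of $N_t$ at every time.

**Lemma 10.** Let $\psi$ be Lipschitz on $\mathbb R$ and zero outside $(0,x_0)$. Suppose that it is positive and continuously differentiable on $(0,x_0)$, with $\int\psi^2=1$. Let either $\ell_t=ct^{1/3}$ or $\ell_t\equiv\ell$. There is a strategy that keeps $0\le S_t\le\ell_tx_0+1$ for every data sequence and satisfies

$$\mathbb ES_t\le\ell_t\int x\psi^2+1,\qquad \mathbb ED^+(b_t)\le\frac{\kappa v^2}{2\ell_t^2}\Big(\int\psi'^2+o(1)\Big).$$

In the first case, $o(1)$ refers to $t\to\infty$. In the second, it refers to $\ell\to\infty$, uniformly over $t>1+\ell x_0/B$.

*Proof.* Let $U$ have density $\psi^2$, and put $Z_t=\lfloor(Bt-\ell_tU)^+\rfloor$. The function $t\mapsto(Bt-\ell_tU)^+$ is convex, nonnegative and zero at $t=0$, so it is nondecreasing. Its increments over one round are at most $B$. Hence $Z_t-Z_{t-1}\in\{0,1\}$.

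When $N_{t-1}=n$, use the rate

$$b_t(n)=\Pr(Z_t=n+1\mid Z_{t-1}=n).$$

The variable $U$ only defines these numbers and is never drawn. By induction, $N_t$ has the law of $Z_t$ under $P$. Rates zero and one are implemented by constant policies, so $N_t$ stays in the support of $Z_t$ for every data sequence. Both bounds on $S_t$ follow.

Now let $t$ be large enough that the positive part is inactive, and write $\ell=\ell_{t-1}$. The event $Z_{t-1}=n$ says that $U$ lies in the cell $(x_n,x_n+1/\ell]$, where $x_n=(B(t-1)-n-1)/\ell$. On this cell, $Z_t=n+1$ exactly when $U\le(\ell x_n+B)/\ell_t$. Since $\ell/\ell_t=1-O(\ell^{-3})$, this is an initial fraction $B+O(\ell^{-2})$ of the cell.

Fix a small $\eta>0$. On cells inside $[\eta,x_0-\eta]$, a first-order expansion of $\psi^2$ gives, uniformly,

$$b_t(n)-B=-\frac v\ell\,\frac{\psi'(x_n)}{\psi(x_n)}+o(1/\ell).$$

By a Riemann sum, these cells contribute at most $\frac{\kappa v^2}{2\ell^2}(\int\psi'^2+o(1))$ to $\mathbb ED^+(b_t)$.

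Consider any other cell that meets $(0,x_0)$. Let $\bar\psi$ be the maximum of $\psi$ on it, and let $c_1$ be the Lipschitz constant of $\psi$.

- If $\bar\psi\le2c_1/\ell$, the cell has probability $O(\ell^{-3})$.
- Otherwise $\psi^2$ varies on the cell by a factor $1+O(1/(\ell\bar\psi))$. Then $|b_t(n)-B|=O(1/(\ell\bar\psi))$, and the cell has probability at most $\bar\psi^2/\ell$.

In both cases the cell contributes $O(\ell^{-3})$, with a constant that does not depend on $\eta$. There are $O(\eta\ell+1)$ such cells. Letting $\eta\downarrow0$ completes the proof. ∎

### 5.3 Proof of Theorem 3

Both directions use the elementary identity

$$C^*=\min_{\mu>0}\Big\{\nu\mu+\frac{2\kappa v^2a^3}{9\mu^2}\Big\}.\tag{8}$$

*Lower bound.* Suppose that $C=\limsup_t\mathrm{Reg}_t/t^{1/3}$ is finite. Put

$$\underline D=\liminf_{t\to\infty}\ t^{-1/3}\sum_{i\le t}\mathbb ED(b_i).$$

By (5), $0\le\underline D\le C$. Fix $\mu>(C-\underline D)/\nu$. By (5) again, $\mathbb ES_t\le\mu t^{1/3}$ for all large $t$.

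Choose $0<a''<a'<a$, and let $\psi(x)=\mathrm{Ai}(x-a')+\zeta$ for $x\ge0$. The Airy equation gives

$$-\psi''(x)-(a''-x)\psi(x)=(a'-a'')\,\mathrm{Ai}(x-a')-(a''-x)\zeta .$$

Since $\mathrm{Ai}(x-a')>0$ on $[0,\infty)$, the right side is nonnegative there for small $\zeta>0$. The function $F=-\log\psi$ and its first three derivatives are bounded on $[0,\infty)$. Extend it to $\mathbb R$ with the same properties. Then $F''-F'^2\ge a''-x$ for $x\ge0$.

Divide time into blocks $(j^4,(j+1)^4]$. On block $j$, apply Lemma 9 at $s=S_{i-1}\ge0$ with $\ell=cj^{4/3}$, where $c=3\mu/(2a'')$. The terms in $V$ telescope, so

$$\sum_{i\in\text{block }j}\mathbb ED(b_i)\ \ge\ \frac{\kappa v^2}{2\ell^2}\sum_{i\in\text{block }j}\Big(a''-\frac{\mathbb ES_{i-1}}\ell-o(1)\Big)-2\kappa v\|F\|_\infty .$$

On this block, $\mathbb ES_{i-1}/\ell\le2a''/3+o(1)$ and $\ell^{-2}\sim c^{-2}i^{-2/3}$. Only $O(t^{1/4})$ blocks are complete by time $t$, and they cover $t-o(t)$ rounds. Summing over them and using $\sum_{i\le t}i^{-2/3}\sim3t^{1/3}$ gives

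$$\underline D\ge\frac{\kappa v^2a''}{2c^2}=\frac{2\kappa v^2a''^3}{9\mu^2}.$$

Let $a''\uparrow a$. By (8), $\nu\mu+\underline D\ge C^*$. Letting $\mu\downarrow(C-\underline D)/\nu$ gives $C\ge C^*$.

*Upper bound.* Lemma 10 with $\ell_t=ct^{1/3}$, together with (7), gives

$$\limsup_t\frac{\mathrm{Reg}_t}{t^{1/3}}\le\nu c\int x\psi^2+\frac{3\kappa v^2}{2c^2}\int\psi'^2 .\tag{9}$$

Let $\phi$ be proportional to $\mathrm{Ai}(x-a)$ on $[0,\infty)$, with $\int\phi^2=1$. It satisfies $\phi(0)=0$ and $\phi''=(x-a)\phi$. Multiply this equation by $\phi$ and, separately, by $x\phi'$. Integration by parts gives

$$\int\phi'^2=a-\int x\phi^2,\qquad\int\phi'^2=2\int x\phi^2-a .$$

Hence $\int x\phi^2=2a/3$ and $\int\phi'^2=a/3$.

Take $\psi$ proportional to $\phi(x)(1-x/x_0)^+$, and let $x_0\to\infty$. With $c=3\mu/(2a)$, the right side of (9) tends to the expression in braces in (8). Minimizing over $\mu$ proves the claim. ∎

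### 5.4 Proof of Theorem 4

*Lower bound.* Let $T_0=0$ and $T_t=\min\{K,\,T_{t-1}+B-L_t\}$. By induction,

$$T_t=\min\Big\{S_t,\ \min_{1\le s\le t}(K+S_t-S_s)\Big\},$$

so (1) implies $T_t\in[0,K]$. The amount forfeited in round $t$ is $O_t=T_{t-1}+B-L_t-T_t\ge0$. We have $S_t=T_t+\sum_{i\le t}O_i$.

Fix $\omega\in(0,\pi)$. Let $F(x)=-\log\cos(\omega(x-\frac12))$ on $[0,1]$, extended to $\mathbb R$ as Lemma 9 requires. Then $F''-F'^2=\omega^2$ on $[0,1]$. Take $\ell=K$. For large $K$, the function $V$ is $\nu$-Lipschitz, so $V(T_t)+\nu O_t\ge V(T_{t-1}+B-L_t)$. Lemma 9 now gives

$$D(b_t)+\mathbb E[\nu O_t+V(T_t)\mid\mathcal F_{t-1}]-V(T_{t-1})\ \ge\ \delta_K:=\frac{\kappa v^2}{2K^2}(\omega^2-o(1)).$$

Sum up to a bounded stopping time $\tau$ and apply (5). This yields

$$\mathbb E\log M_\tau\le(\Gamma(B)-\delta_K)\,\mathbb E\tau+2\kappa v\|F\|_\infty .\tag{10}$$

So $\delta(K)\ge\delta_K>0$ for large $K$. Letting $\omega\uparrow\pi$ gives the asymptotic lower bound. A policy that respects one cap also respects every larger cap, so $\delta(K)>0$ for all finite $K$.

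*Upper bound.* Apply Lemma 10 with $\psi(x)=\sqrt2\sin(\pi x)$ on $[0,1]$ and $\ell=K-1$. Then $0\le S_t\le K$, which implies (1). Since $\int\psi'^2=\pi^2$, equation (7) gives the matching bound. ∎

### 5.5 Proof of Theorem 5

*Part (a).* Let $d=\lceil1/B\rceil$. At the start, and after each label, rest for $d-1$ rounds without labeling or betting. In all other rounds use the bet of Proposition 1. The first label comes no earlier than round $d$, and labels are at least $d$ rounds apart. This implies (1).

Let $n$ be the expected number of betting rounds up to time $t$. Then $\mathbb EN_t=Bn$, and

$$t\le n+(d-1)(Bn+1)\le2n+d .$$

Hence $\mathbb E\log M_t=n\Gamma(B)\ge(t-d)\Gamma(B)/2$.

*Part (b): the distribution.* Let $\mathcal X=\{0,1\}$ and $R=Y\in\{0,1\}$. Choose $p_0\in(0,\min\{\theta,1-\theta\})$ with

$$\sigma^2:=p_0(1-p_0)=\theta(1-\theta)/d ,$$

and set $p(0)=p_0$ and $p(1)=1-p_0$. For small $\nu$ we have $m(0)<\theta<m(1)$. Let $Q_X$ be the law under which $m(X)$ has mean $\theta$, and define $dP_X=A\,dQ_X$. For small $\lambda$, this is a probability law with $\mathbb E[1/A]=1$.

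As $\nu\to0$, we have $w\sim\sigma/\sqrt{2\nu}$ at both covariate values. By the intermediate value theorem, some $\lambda\sim B\sqrt{2\nu}/\sigma$ gives $\mathbb Eq^*=B$. Then $q^*\to B$, so $B$ is regular for small $\nu$. The gap

$$\Delta=\theta-\rho=\lambda\,\mathrm{Var}_{Q_X}(m)+\mathbb E(m-p)$$

is positive and tends to zero. Also $\mathrm{Var}\,p(X)=\rho(1-\rho)-\sigma^2\to(d-1)\sigma^2$.

*Part (b): supermartingales.* Define $Q'\in H_0$ by two changes to $P$. Raise both conditional risks by $\Delta/2$, and shift the covariate law so that the mean of $p(X)$ rises by $\Delta/2$. Expanding the binary relative entropy gives

$$\mathrm{KL}(P_X\|Q'_X)\sim\frac{\Delta^2}{8(d-1)\sigma^2},\qquad\mathrm{KL}(P_{Y|x}\|Q'_{Y|x})\sim\frac{\Delta^2}{8\sigma^2}.$$

Hence $I_i(Q')\le h\{1+(d-1)b_i\}$ for some $h\sim\Delta^2/(8(d-1)\sigma^2)$.

Call a round *closed* if it is one of the first $d-1$ rounds, or one of the $d-1$ rounds after a label. In a closed round, (1) forces $b_i=0$. The null law with covariate law $P_X$ and constant conditional risk $\theta$ then has $I_i=0$. At least $(d-1)N_t$ of the first $t$ rounds are closed. Apply the second inequality of (3), as in Lemma 2, with this law in closed rounds and with $Q'$ in the others. We obtain

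$$\mathbb E\log M_t\le h\{t-(d-1)\mathbb EN_t\}+h(d-1)\mathbb EN_t=ht .$$

*Part (b): the e-process.* Take the bet with $q\equiv1/d$, predictor $p$ and stake $\Delta/((2d-1)\sigma^2)$. The bracket in (2) is bounded and has mean $\Delta$. Its variance is $\mathrm{Var}\,p(X)+d\sigma^2\to(2d-1)\sigma^2$. The growth rate of the bet is therefore

$$G\sim\frac{\Delta^2}{2(2d-1)\sigma^2}.$$

Apply Proposition 6 with the modes "never label" and "always label", using the second exactly at the multiples of $d$. This respects (1). Each mode count is within one of its nominal value, so $\mathbb E\log E_t=tG+O(1)$. Finally, $G/h\to4(d-1)/(2d-1)=2-2/(2d-1)$ as $\nu\to0$. ∎

### 5.6 Proofs of Theorem 7 and Corollary 8

*Proof of Theorem 7.* Mode 2 is used only when the reserve is at least one away from both ends of $[0,K_0]$. The other modes move the reserve by at most one, in the direction of $K_0/2$. Since $K_0\ge6$, it stays in $[0,K_0]$. Also $W_t\ge-\varepsilon$, because $W$ increases whenever it is negative.

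To bound $W$ from above, define

$$\Lambda_t=W_t+\frac\varepsilon{2v}\Big(S_t-\frac{K_0}2\Big)^2 .$$

Suppose that $W_{t-1}\ge0$. There are two cases.

- In mode 2, the increment of $S$ has mean zero and variance $v$. The conditional drift of $\Lambda$ is then $-\varepsilon+\varepsilon/2=-\varepsilon/2$.
- In mode 0 or 1, we must have $|S_{t-1}-K_0/2|>K_0/2-1$. The reserve moves inward by $B$ or $1-B$, and both numbers lie in $[v,1]$. The square falls by at least $v(K_0-3)$. So the increment of $\Lambda$ is at most $1-\varepsilon-\varepsilon(K_0-3)/2=-\varepsilon/2$.

The condition $W_{t-1}\ge0$ holds whenever $\Lambda_{t-1}\ge\varepsilon K_0^2/(8v)$. The increments of $\Lambda$ are bounded. For small $\eta>0$ and some constant $C$, it follows that

$$\mathbb E\exp(\eta\Lambda_t)\le(1-\eta\varepsilon/4)\,\mathbb E\exp(\eta\Lambda_{t-1})+C .$$

Hence every moment of $W_t$ is bounded uniformly in $t$.

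Let $\xi_t=\sum_{i\le t}\mathbf 1\{J_i=2\}(L_i-B)$. This is a $P$-martingale with bounded increments. From $N_t=n_1+Bn_2+\xi_t$ we get

$$n_2-u_2t=-W_t,\qquad n_1-u_1t=BW_t-S_t-\xi_t,\qquad n_0-u_0t=(1-B)W_t+S_t+\xi_t .$$

Each of these deviations has mean $O(1)$ and second moment $O(t)$. Relative entropy is at most the $\chi^2$ divergence, so

$$0\le t\,\mathrm{KL}(\hat u_t\|u)\le\sum_j\frac{(n_j-u_jt)^2}{u_jt}.\tag{11}$$

The penalty therefore has bounded expectation.

Let $g_j$ be the mean of $\log e_t$ in mode $j$. Each $g_j$ is bounded above and $\sum_ju_jg_j=G$, so each is finite. Thus

$$\mathbb E\sum_{i\le t}\log e_i=\sum_jg_j\,\mathbb En_j(t)=tG+O(1).$$

This proves the general claim. The bet of Proposition 1 meets the hypotheses because $0<\inf q^*\le\sup q^*<1$. ∎

*Proof of Corollary 8.* For the lower bound, we may assume $\mathbb E\tau_\alpha<\infty$. Enlarge $K$ if necessary so that (10) holds with $0<\delta_K<\Gamma(B)$. Apply (10) to the test supermartingale $(1+M)/2$ at time $\min\{\tau_\alpha,n\}$. Its logarithm is bounded below, so Fatou's lemma gives

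$$\log\frac1{2\alpha}\le(\Gamma(B)-\delta_K)\,\mathbb E\tau_\alpha+2\kappa v\|F\|_\infty .$$

For the upper bound, recall that $e_t$ is bounded and is the likelihood ratio of $P$ against $Q_B$ in every mode. So $\mathbb E[1/e_t\mid\mathcal F_{t-1}]\le1$, and $\log e_t$ has bounded conditional fourth moments. By Burkholder's inequality, the martingale $\sum_{i\le t}(\log e_i-g_{J_i})$ and the deviations $n_j-u_jt$ have fourth moments $O(t^2)$. With (11) and Markov's inequality, this gives

$$P\{\log E_t<(\Gamma(B)-\eta)t\}=O(t^{-2})\qquad\text{for each }\eta\in(0,\Gamma(B)).$$

Summing over $t$ yields $\mathbb E\tau_\alpha\le\log(1/\alpha)/(\Gamma(B)-\eta)+O(1)$. Since $\eta$ is arbitrary, the claim follows. ∎

## 6 Additional related work

**Active inference and risk control.** The estimator inside (2) is the one used in active statistical inference (Zrnic and Candès, 2024), and the betting construction is that of Waudby-Smith and Ramdas (2024). Later work includes prediction-powered e-values (Csillag et al., 2025) and sequential active mean estimation (Sfyraki and Wang, 2026). Hultberg et al. (2026) give explicit convergence rates for anytime-valid risk control with fully labeled data. Proposition 1 applies the standard duality between log-optimal e-values and reverse information projections (Honda and Takemura, 2010; Grünwald et al., 2024; Larsson et al., 2025). Its role here is to supply the benchmark and the curvature $\kappa$.

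**Supermartingales and e-processes.** Ramdas et al. (2022) showed that e-processes can test exchangeability although test supermartingales cannot. Their key observation is that a supermartingale must remain valid when the null law switches over time. Lemma 2 uses that observation quantitatively. Our setting differs in that betting is exactly optimal until the anytime budget is imposed.

Proposition 6 combines two known ideas. Weighting by a mixture of sampling policies is the balance heuristic of Veach and Guibas (1995). Taking the worst case of a family of martingales over a nuisance parameter appears in universal inference (Wasserman et al., 2020) and in stratified sequential testing (Spertus et al., 2024). Here the worst case has a closed form, and its expected cost stays bounded under feedback from the budget.

**Controlled random walks.** An inverse-square cost of confining a queue goes back at least to Berry and Gallager (2002). Cube-root losses appear in dynamic pricing (Kim and Randhawa, 2018) and in Liu (2026). The squared Airy density in our optimal strategy is the stationary law of the diffusion of Ferrari and Spohn (2005). Lemma 10 is a discrete version of mimicking a process by a Markov process with the same marginals (Gyöngy, 1986). The drift argument for Theorem 7 follows Hajek (1982).

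## 7 Conclusion, limitations, and future work

At regular budgets, bets of the form used by Xu et al. cannot be improved while the budget holds in expectation. Once the budget must hold at all times, every test supermartingale loses an amount that we have computed sharply. With a large enough constant carry-over, the e-process (6) reduces this loss to a constant.

Our exact constants require a binary loss and a regular budget. We have not treated optimal policies that label some covariates with probability one. The e-process (6) relies on the i.i.d. assumption, and Remark 1 shows that some such assumption is necessary. Theorem 7 compares with a fixed bet of rate $B$, so it does not include the cost of learning that bet.

Finally, the results are asymptotic at a fixed threshold, and we report no experiments. The penalty in (6) does not shrink with the gap $\theta-\rho$. For short runs near the critical threshold, a supermartingale may therefore still do better. Finding a penalty that adapts to the gap is a natural next step.
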